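\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{\LARGE\bf Resilient Control with Attack-Driven Zooming: A Logarithmic Law for the Worst-Case Number of Quantization Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many quantization levels are needed to stabilize a linear plant under Denial-of-Service (DoS) attacks when the encoder uses attack-driven zooming. This means that the thresholds are fixed up to a center and a scale, and the scale is multiplied by one of three constants selected by the attack pattern. Consider single-output plants of order $n$ with entropy at most $H$ per period, where $H>\ln 2$. Let a fraction $\beta/n$ of the periods be open to attack, with $\beta<1$ and no tighter limit on the attack frequency, and put $\Gamma=e^{H/(1-\beta)}$. For fixed $H,\beta$ and $n\to\infty$, the worst-case number of levels is shown to lie between $(\frac12-o(1))(\Gamma-2)\ln n$ and $(\frac12+o(1))\Gamma\ln n$. The lower bound allows arbitrary thresholds, saturation, acknowledgments (ACKs), moving centers, and controllers with unlimited memory. The upper bound is attained by the ACK-free deadbeat structure of Liu, Sun, Wang, Bullo, and Chen, with an explicit observer gain and thresholds spaced by a hyperbolic sine. An extension to several outputs and a numerical example are given.
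\end{abstract}

\begin{IEEEkeywords}
Denial-of-Service attacks, nonuniform quantization, deadbeat control, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
A controller that operates over a digital network receives finitely many bits per period, and none while the network is jammed. De Persis and Tesi \cite{DPT} modeled such Denial-of-Service (DoS) attacks by bounds on their frequency and duration. Feng \emph{et al.} \cite{Feng} derived sufficient bit rates for state feedback under this model.

For output feedback, Wakaiki, Cetinkaya, and Ishii \cite{WCI} adapted the zooming method of \cite{BL}. Their quantizer has a fixed shape, and its range grows during attacks and shrinks otherwise. Liu, Sun, Wang, Bullo, and Chen \cite{Liu} combined this rule with a multirate deadbeat controller. Their encoder needs neither a predictor nor acknowledgments (ACKs). Both works give sufficient numbers of levels in terms of matrix norms, and leave open how small that number can be made.

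The natural benchmark is the data-rate theorem \cite{NE,TM}. Without attacks, any number of symbols above $e^H$ suffices for an unrestricted encoder, whatever the plant order; here $e^H$ is the product of the moduli of the unstable eigenvalues. Less is known for quantizers of fixed shape. The coarsest quadratically stabilizing quantizer is logarithmic and has infinitely many levels \cite{EM,FX05}. Fu and Xie \cite{FX09} obtained sufficient conditions for a finite-level version whose scale reacts to the measurements. Fagnani and Zampieri \cite{FZ} bounded the number of cells from below in terms of a prescribed contraction of the state. We know of no earlier lower bound for arbitrary thresholds that grows with the order at fixed entropy when only stability is required.

This paper proves such a bound for the zooming rule of \cite{WCI,Liu}, and shows that the deadbeat structure nearly meets it. Let $n$ be the order, let the DoS duration fraction be $\beta/n$ with $\beta<1$, and put $\Gamma=e^{H/(1-\beta)}$. For fixed $H,\beta$ and $n\to\infty$, the contributions are the following.
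\begin{itemize}
\item[\textbf{c1)}] With a suitable gain and nonuniform thresholds, the structure of \cite{Liu} stabilizes every single-output plant that is controllable and observable after sampling, using $(\frac12+o(1))\Gamma\ln n$ levels. No frequency condition is needed.
\item[\textbf{c2)}] If $H>\ln2$ and the frequency bound is no tighter than the duration bound, some plants require $(\frac12-o(1))(\Gamma-2)\ln n$ levels under this zooming rule. This holds for all thresholds, centers, and controllers, with or without ACKs.
\item[\textbf{c3)}] For a fixed number $n_y$ of separately quantized outputs and $H>n_y\ln2$, the worst-case number of symbols under the same attacks is of order $(\ln n)^{n_y}$.
\end{itemize}

The main work is c2). The design in c1) combines the minimum-energy gain and sector bound of \cite{EM,FX05} with a contraction of the spectrum by $1-O(1/n)$, a device used to bound inverses of matrices \cite{Nik,SZ}. The hard plants in c2) contain Montgomery's numbers with small power sums \cite{Mon}, which Queff\'elec \cite{Que} applied to Sch\"affer's problem on matrix inverses; see \cite{HSZ} for recent progress on that problem. The new step is to use these modes to force one quantizer to work at every scale in a range of ratio about $\sqrt n$.

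\emph{Notation:} $|\cdot|$ is the maximum norm, $k^+:=\max\{k,0\}$, and $\mathbf 1\{\cdot\}$ is an indicator.

\section{Preliminaries and Problem Formulation}
\subsection{Plant and Denial-of-Service attack}
Consider the plant
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)
\end{equation}
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^{n_y}$. The output is sampled with period $\Delta$ and sent over a channel subject to DoS. The input channel is ideal. Write $x_q:=x(q\Delta)$, $y_q:=Cx_q$, and $F:=e^{A\Delta}$. The \emph{entropy} of the plant is $\sum_\lambda(\ln|\lambda|)^+$, summed over the eigenvalues of $F$ with multiplicity.

\begin{assumption}[Controllability and observability]\label{as1}
The pair $(C,F)$ is observable. For some integer $\eta$ and $\delta:=\Delta/\eta$, the pair $A_d:=e^{A\delta}$, $B_d:=\int_0^\delta e^{As}B\,ds$ is controllable with index at most $\eta$.
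\end{assumption}

\begin{assumption}[Initial state bound]\label{as2}
The initial state lies in a known ball $\mathcal B$ of positive radius about the origin.
\end{assumption}

An attack is a set of periods whose packets are lost. Among periods $0,\dots,q-1$, let $\Phi_d(q)$ count the attacked ones and $\Phi_f(q)$ the off/on switches.

\begin{assumption}[DoS duration and frequency]\label{as3}
There are constants $\kappa_d,\kappa_f\ge0$, $\nu_d\ge1$, and $\nu_f\ge2$ such that for all $q$
\[
\Phi_d(q)\le\kappa_d+q/\nu_d,\qquad \Phi_f(q)\le\kappa_f+q/\nu_f .
\]
\end{assumption}
Attacks that obey As.~\ref{as3} are called \emph{admissible}.

\subsection{Problem formulation}
\begin{definition}\label{def}
A \emph{zooming scheme} consists of the following.

i) A scale $E_q>0$, updated with positive constants $\theta_a,\theta_0,\theta_{na}$ by
\begin{equation}\label{zoom}
E_{q+1}=\begin{cases}
\theta_aE_q,& q\text{ attacked}\\
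\theta_0E_q,& q-1\text{ attacked, }q\text{ not}\\
\theta_{na}E_q,&\text{otherwise.}
\end{cases}
\end{equation}
If period $0$ is not attacked, either $\theta_0$ or $\theta_{na}$ may be used there.

ii) For each output $i$, a set $T_i$ of $N_i-1$ real thresholds. The encoder reports which of the resulting $N_i$ intervals contains $(y_q-c_q)_i/E_q$, with a fixed rule for ties. The center $c_q$ is any function of the data (symbols and losses) received before period $q$.

iii) A controller whose input during period $q$ is any function of the data received up to and including period $q$.

The scheme uses $N:=\prod_iN_i$ symbols. It \emph{stabilizes} \eqref{plant} if there are $\Omega,\alpha>0$ such that $|x(t)|\le\Omega e^{-\alpha t}$ for all $x_0\in\mathcal B$ and all admissible attacks.
\end{definition}

\begin{remark}
The schemes of \cite[Thms.~1--3]{Liu} and \cite[Thms.~3.4 and 3.17]{WCI} have this form, with equally spaced thresholds. Def.~\ref{def} permits saturation and lets the encoder know all past losses. It excludes scales that depend on the symbols, as in \cite{FX09}, and the general encoders of \cite{NE,TM}.
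\end{remark}

For given DoS parameters, let $N^\star(n,n_y,H)$ be the least $N$ such that every plant obeying As.~\ref{as1}, with order $n$, $n_y$ outputs, and entropy at most $H$, is stabilized by some zooming scheme with at most $N$ symbols. Our aim is to estimate $N^\star$ for $\nu_d>n$ in terms of
\begin{equation}\label{Gamma}
\beta:=n/\nu_d,\qquad \Gamma:=e^{H/(1-\beta)} .
\end{equation}

\section{Levels Sufficient for the Deadbeat Structure}
\subsection{Controller architecture}
We use the structure of \cite{Liu}. Choose $K$ with $(A_d+B_dK)^\eta=0$. Let $Q_q$ be the decoded output, with $Q_q=0$ under attack. On the $k$th subinterval of length $\delta$ in period $q$, apply
\begin{equation}\label{ctrl}
u_{q,k}=K(A_d+B_dK)^kMQ_q,\qquad 0\le k<\eta .
\end{equation}
These inputs would steer the state $MQ_q$ to zero, so
\begin{equation}\label{loop}
x_{q+1}=F(x_q-MQ_q).
\end{equation}

To choose $M$, fix $r\in(0,1)$. Let $X^0$ and $U_0$ be the real spectral subspaces of $F$ for $|\lambda|\le r$ and $|\lambda|>r$, respectively. We assume $U_0\neq\{0\}$, since otherwise $u=0$ stabilizes. Let $C_i$ be the $i$th row of $C$, and set
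\[
U_i:=\{x\in U_0: C_jF^kx=0\text{ for all }j\le i,\ k\ge0\}.
\]
Then $U_{n_y}=\{0\}$. Choose complements $U_{i-1}=X^i\oplus U_i$.

In the coordinates $x=(x^0,\dots,x^{n_y})$, the matrix $F$ is block lower triangular, and $C_i$ vanishes on $X^j$ for $j>i$. For $i\ge1$, the diagonal pair $(C_{ii},F_{ii})$ is observable by the definition of $U_i$. Call output $i$ \emph{active} if $X^i\neq\{0\}$. Inactive outputs are not sent, that is, $N_i=1$. For active $i$, define
\begin{align*}
\Gamma_i&:=|\det(F_{ii}/r)|>1,\qquad \gamma_i:=\artanh(1/\Gamma_i)\\
\Pi_i&:=\sum_{k\ge1}r^{2k}(C_{ii}F_{ii}^{-k})^TC_{ii}F_{ii}^{-k}\succ0\\
M_i&:=\Pi_i^{-1}C_{ii}^T/(\Gamma_i^2-1).
\end{align*}
Finally, define $M$ by letting the $i$th column of $FM$ be $F_{ii}M_i\in X^i$ for active $i$, and zero otherwise.

\subsection{Quantizer}
For active $i$ and even $N_i$, put $\varsigma_i:=1/\sinh(N_i\gamma_i)$ and
\begin{equation}\label{quant}
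\begin{aligned}
\tau_{i,j}&:=\varsigma_i\sinh\big((2j-N_i)\gamma_i\big),&&0\le j\le N_i\\
v_{i,j}&:=\varsigma_i\frac{\sinh\big((2j-1-N_i)\gamma_i\big)}{\cosh\gamma_i},&&1\le j\le N_i .
\end{aligned}
\end{equation}
The points $\tau_{i,j}$ partition $[-1,1]$. For a small $\varepsilon>0$, set $E_{i,q}:=\varepsilon^{-i}E_q$. If $(y_q)_i/E_{i,q}$ lies in $[\tau_{i,j-1},\tau_{i,j}]$, the encoder sends $j$ and the decoder sets $(Q_q)_i:=E_{i,q}v_{i,j}$. This is a zooming scheme with $c_q=0$.

\subsection{Stability analysis}
\begin{theorem}\label{th1}
Let As.~\ref{as1}--\ref{as3} hold, and let $N_i$ be even for each active $i$. Suppose that, with maxima over the active outputs,
\begin{equation}\label{cond}
\frac1{\nu_d}\ln\max_i\Gamma_i+\Big(1-\frac1{\nu_d}\Big)\ln\max_i\coth(N_i\gamma_i)<\ln\frac1r .
\end{equation}
Then, for suitable $\varepsilon$, $E_0$, $\theta_a$, and $\theta_0=\theta_{na}$, the scheme \eqref{ctrl}, \eqref{quant} stabilizes \eqref{plant}. An encoder that observes the applied input, as in \cite{Liu}, needs no ACKs.
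\end{theorem}

The proof uses an energy identity and a matching property of the quantizer. The index $i$ is dropped in their proofs.

\begin{lemma}\label{energy}
Let $V_i(z):=(\Gamma_i^2-1)z^T\Pi_iz$ and $y:=C_{ii}z$. Then $y^2\le V_i(z)$, and for every $v\in\mathbb R$
\[
V_i\big(F_{ii}(z-M_iv)\big)=r^2\big[V_i(z)-y^2+\Gamma_i^2(y-v)^2\big].
\]
\end{lemma}
\begin{proof}
By its definition, $F^T\Pi F=r^2(\Pi+C^TC)$. Taking determinants gives $C\Pi^{-1}C^T=\Gamma^2-1$. Hence $CM=1$, and $y^2\le V(z)$ by the Cauchy--Schwarz inequality. For $z':=z-Mv$ we have $Cz'=y-v$ and $V(z')=V(z)-2yv+v^2$. Substitute these into $V(Fz')=r^2[V(z')+(\Gamma^2-1)(Cz')^2]$.
\end{proof}

\begin{lemma}\label{sector}
If $y\in[\tau_{i,j-1},\tau_{i,j}]$, then $\Gamma_i^2(y-v_{i,j})^2\le y^2+\varsigma_i^2$.
\end{lemma}
\begin{proof}
Write $y=\varsigma\sinh t$. Then $|t-(2j-1-N)\gamma|\le\gamma$. So $v_j$ lies between the two numbers
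\[
\varsigma\frac{\sinh(t\pm\gamma)}{\cosh\gamma}=y\pm\frac{\varsigma\cosh t}{\Gamma},
\]
and $\varsigma^2\cosh^2t=y^2+\varsigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Since $\coth(N_i\gamma_i)\le\Gamma_i$, condition \eqref{cond} lets us choose $\theta_a\ge\theta_{na}$ with
\[
\theta_a>r\max_i\Gamma_i,\qquad\theta_{na}>r\max_i\coth(N_i\gamma_i)
\]
and $\theta_a^{1/\nu_d}\theta_{na}^{1-1/\nu_d}<1$. Then
\[
E_q\le E_0\theta_{na}^q(\theta_a/\theta_{na})^{\kappa_d+q/\nu_d}
\]
decays exponentially.

Give each active block the norm $\|\cdot\|_i:=\sqrt{V_i}$. Give $X^0$ a norm in which $\|F_{00}\|_0<\theta_{na}$, which is possible because $\theta_{na}>r$. Put $z^i:=\varepsilon^ix_q^i/E_q$. We show by induction on $q$ that
\begin{equation}\label{inv}
\|z^i\|_i\le1-\sqrt\varepsilon\quad\text{for every block }i .
\end{equation}
This holds at $q=0$ if $E_0$ is large, and it persists for the autonomous block $i=0$.

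Let $i$ be active. Below, the constants in $O(\varepsilon)$ depend only on the plant, $r$, and the choices made above. By triangularity,
\[
(y_q)_i/E_{i,q}=C_{ii}z^i+O(\varepsilon),
\]
which lies in $[-1,1]$ for small $\varepsilon$. By \eqref{loop},
\[
x^i_{q+1}/E_{i,q}=F_{ii}(z^i-M_iv)+O(\varepsilon)
\]
where $v:=(Q_q)_i/E_{i,q}$. Without attack, Lems.~\ref{energy} and \ref{sector} bound the norm of this vector by
\[
r\sqrt{1+\varsigma_i^2}+O(\varepsilon)=r\coth(N_i\gamma_i)+O(\varepsilon).
\]
Under attack $v=0$, and Lem.~\ref{energy} gives the bound $r\Gamma_i+O(\varepsilon)$. For small $\varepsilon$, these bounds are below $(1-\sqrt\varepsilon)\theta_{na}$ and $(1-\sqrt\varepsilon)\theta_a$, respectively. This proves \eqref{inv}. Hence $x_q$ and $Q_q$ are $O(E_q)$, and so is $x(t)$ throughout period $q$.

Finally, $v_{i,j}\ne0$ because $N_i$ is even. Without attack we therefore have $FMQ_q\neq0$, so some $u_{q,k}$ is nonzero. Under attack they all vanish. The encoder thus learns the status of period $q$ in time to compute $E_{q+1}$.
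\end{proof}

\begin{corollary}\label{cor}
For $2\le n<\nu_d$, $H\ge0$, and any $\nu_f$,
\[
N^\star(n,n_y,H)\le e^{1/\ln n}\,\Gamma\Big[2+\frac12\ln\Big(1+\frac{2n\ln n}{1-\beta}\Big)\Big]^{n_y},
\]
and the scheme of Thm.~\ref{th1} achieves this bound.
\end{corollary}
\begin{proof}
Put $\zeta:=1/\ln n$, and define $r$ and $\ell$ by
\[
n\ln\frac1r=\beta\ln\Gamma+\zeta,\qquad e^{2\ell}=1+\frac{2n}{(1-\beta)\zeta}.
\]
Then $\prod_i\Gamma_i\le e^Hr^{-n}=e^\zeta\Gamma$. Let $N_i$ be the least even integer with $N_i\ge\ell\Gamma_i$. Then $N_i\le(\ell+2)\Gamma_i$, which gives the stated count. Also $N_i\gamma_i\ge\ell$ and $\ln\coth\ell<2/(e^{2\ell}-1)$. So the left side of \eqref{cond} is less than
\[
\frac\beta n(\ln\Gamma+\zeta)+\frac{(1-\beta)\zeta}n=\ln\frac1r.\qedhere
\]
\end{proof}

\section{Levels Necessary for Any Zooming Scheme}
\subsection{A hard plant}
Take $\Lambda>2$, an odd integer $m$ with $3\le m<\nu_d$, and an odd prime $p$ with $m+2(p-1)\le n$. Set
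\begin{gather*}
G_*:=\Lambda^{1/(1-m/\nu_d)},\qquad\theta_*:=(\Lambda/G_*)^{1/m}<1\\
\mu:=\frac{\sqrt p}{p-1},\qquad\rho:=\mu^{-1/(p(p-1))}>1,\qquad g:=G_*\rho^{-2m}.
\end{gather*}
Let $\chi$ be a multiplicative character modulo $p$ of order $p-1$. Following \cite[p.~101]{Mon}, put $\omega_j:=\chi(j)e^{2\pi\mathrm ij/p}$ for $1\le j<p$. For integers $k$ not divisible by $p(p-1)$,
\begin{equation}\label{gauss}
\Big|\sum_j\omega_j^k\Big|\le\sqrt p .
\end{equation}
Indeed, if neither $p$ nor $p-1$ divides $k$, this is a Gauss sum of modulus $\sqrt p$. If exactly one of them does, the sum is $0$ or $-1$.

Let $F$ have simple eigenvalues, consisting of
\begin{itemize}
\item the $m$ roots of $\lambda^m=\Lambda$, called the \emph{fast modes};
\item the distinct numbers among $\theta_*\rho\omega_j$ and their conjugates;
\item enough numbers in $(0,1)$ to make the order $n$.
\end{itemize}
No eigenvalue is real and nonpositive, or equal to one. So $F=e^{A\Delta}$ for a real $A$. Take a real column $B$ and a real row $C$ with nonzero modal coordinates. Then As.~\ref{as1} holds for every $\eta\ge n$. The entropy is at most
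\begin{equation}\label{ent}
\ln\Lambda+2(p-1)\ln\rho\le\ln\Lambda+(\ln p)/p .
\end{equation}

\begin{theorem}\label{th2}
Let $\nu_f\le\nu_d$ and $g>2$. Let $\sigma\in(0,1)$ satisfy $a:=(1-\sigma)(g-1)>1$. Then every zooming scheme that stabilizes this plant has
\[
N\ge2+(a-1)\ln\frac{\sigma}{3\mu}.
\]
\end{theorem}

The proof has three parts. First, the attacks force the scale to shrink quickly in attack-free periods. Second, a small uncertainty in the fast modes can be kept alive forever, while a large one cannot. Third, the modes $\omega_j$ turn any lasting uncertainty into one almost $\sqrt p$ times larger, unless the quantizer is fine at that scale too.

Fix a stabilizing scheme with threshold set $T$. We repeatedly use the following fact. If two initial states $x,x'$ yield the same received data before period $q$, then they share the center $c_q$, and their outputs at period $q$ differ by $CF^q(x-x')$.

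\subsection{Constraints on the zooming factors}
The fast modes provide a real vector $\xi$ with $CF^k\xi=\Lambda^{k/m}\mathbf 1\{m\mid k\}$. Fix an admissible attack. A \emph{segment} at a period $q\in m\mathbb Z_{\ge0}$ is an open line segment in $\mathcal B$, parallel to $\xi$, whose points all yield the same received data before $q$. Its \emph{width} is the length of the interval filled by their outputs $y_q$. Segments exist at $q=0$, and stabilization forces the widths to tend to zero as $q\to\infty$.

If period $q$ is attacked, a segment of width $w$ is also a segment at $q+m$, of width $\Lambda w$. Otherwise the thresholds cut it into pieces, each of which is a segment at $q+m$. This is because the outputs strictly between $q$ and $q+m$ are constant on each piece.

For $N\le2$, the longest piece gives width at least $\Lambda w/2>w$, so we must have $N\ge3$. Let $d$ be the smallest gap between consecutive thresholds, and let $D:=\max T-\min T$. The longest piece gives a width
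\begin{equation}\label{width}
w'\ge\Lambda\max\Big\{\min\Big\{\frac w2,\,dE_q\Big\},\ \frac{w-DE_q}2\Big\}.
\end{equation}
The first bound holds because the output interval contains either at most one threshold or a whole cell. The second comes from the two unbounded cells. Put
\[
\theta:=\theta_{na},\qquad G:=\Lambda\theta^{-m},\qquad W:=\Lambda D/(\Lambda-2).
\]

\begin{lemma}\label{zoomlem}
i) If $q\ge m$ and no period from $q-1$ on is attacked, every segment at $q$ has width less than $WE_q$.

ii) $G>G_*$, or equivalently $\theta<\theta_*$.
\end{lemma}
\begin{proof}
Every admissible attack satisfies
\begin{equation}\label{infE}
\inf_qE_q=0 .
\end{equation}
Otherwise \eqref{width} gives $w'\ge\min\{w,d\inf_qE_q\}$, and the widths do not tend to zero. Applied to the empty attack, \eqref{infE} gives $\theta<1$, so $G>2$.

i) The scale decreases from $q$ on. If $w\ge WE_q$, the second bound in \eqref{width} gives $w'\ge w\ge WE_{q+m}$. By induction the width never decreases, a contradiction.

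ii) Without attacks, \eqref{width} gives $w'/E_{q+m}\ge\min\{w/E_q,d\}$ for $q\ge m$. So there is $\bar w>0$ such that every $q\in m\mathbb Z_{\ge1}$ has a segment of width at least $\bar wE_q$.

Given $I\ge1$, choose such a $q\ge\nu_dI$, and attack exactly the periods $q,q+m,\dots,q+(I-1)m$. This is admissible because $\nu_f\le\nu_d$. Each attack is isolated, and multiplies the later scales by $Z:=\theta_a\theta_0/\theta^2$ relative to the attack-free ones. Part i) at period $q+Im$ yields $\bar w(G/Z)^I<W$. Since $I$ is arbitrary, $Z\ge G$.

Next attack the periods $k$ with $\lfloor(k+1)/\nu_d\rfloor>\lfloor k/\nu_d\rfloor$. This attack is admissible and its periods are isolated. So $E_q$ is at least a positive constant times $(\theta Z^{1/\nu_d})^q$. By \eqref{infE}, $\theta G^{1/\nu_d}<1$. Therefore $G=\Lambda\theta^{-m}>\Lambda G^{m/\nu_d}$, which says $G>G_*$.
\end{proof}

\subsection{Keeping the output away from the thresholds}
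For the rest of the proof no attack occurs. Put $\bar E_k:=E_1\theta^{k-1}$, so that $\bar E_k=E_k$ for $k\ge1$. The \emph{response} of $x\in\mathbb R^n$ is the sequence $(CF^kx/\bar E_k)_{k\in\mathbb Z}$. Responses form a finite-dimensional, shift-invariant space $\mathcal V$, which contains
\[
f(k):=G^{k/m}\mathbf 1\{m\mid k\}.
\]

For $s>0$, let $\psi(s)$ be the least number such that every real is within $\psi(s)$ of a point at distance at least $s$ from $T$. Note that $\psi(s)\le s$ when $s\le d/2$.

Say that $\bar x$ has \emph{margins} $s_0,\dots,s_{q-1}>0$ if the box
\[
\{x:|CF^k(x-\bar x)|<s_k\bar E_k\text{ for }0\le k<q\}
\]
lies in $\mathcal B$ and all its points yield the same symbols before period $q$. Outside finitely many hyperplanes, the first $n$ symbols are locally constant in the initial state. By observability, some $\bar x_n$ therefore has margins $s_0,\dots,s_{n-1}$. We fix these numbers.

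A \emph{plan} assigns to every $q\ge n$ a number $s_q>0$ and a response $v^q\in\mathcal V$ with $v^q(q)=1$. Its \emph{reserves} are
\begin{equation}\label{reserve}
b_k:=s_k-\sum_{q\ge\max\{n,k+1\}}\psi(s_q)|v^q(k)|,\qquad k\ge0 .
\end{equation}
The plan is \emph{feasible} if every $b_k>0$. Informally, at period $q$ we move the initial state along $v^q$ to gain the margin $s_q$, and pay for the move with earlier margins.

\begin{lemma}\label{planlem}
Every feasible plan has $\liminf_kb_k\le W/2$.
\end{lemma}
\begin{proof}
For $k<q$, let $s_k^{(q)}\ge b_k$ be given by \eqref{reserve} with the sum restricted to periods before $q$. We claim that for each $q\ge n$ some $\bar x_q$ has margins $s^{(q)}_0,\dots,s^{(q)}_{q-1}$. This holds for $q=n$.

Suppose it holds for $q$. On the corresponding box, the quantizer argument at period $q$ is $CF^qx/\bar E_q$ plus a constant. Let $x'$ have response $v^q$. Consider $\bar x_{q+1}:=\bar x_q+tx'$ with $|t|\le\psi(s_q)$. By the triangle inequality, the box about $\bar x_{q+1}$ with margins $s_k^{(q+1)}>0$, $k<q$, lies in the old box. Choose $t$ so that the quantizer argument of $\bar x_{q+1}$ is at distance at least $s_q$ from $T$. Adding the margin $s_q$ at period $q$ then fixes that symbol too, which proves the claim.

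Now let $0<b<\liminf_kb_k$. For large $q\in m\mathbb Z$, we have $bf(k-q)<b_k$ for all $0\le k<q$. Moving $\bar x_q$ by the states with responses $tf(\cdot-q)$, $|t|<b$, gives a segment of width $2bE_q$. By Lem.~\ref{zoomlem}, $2b<W$.
\end{proof}

\subsection{Jumping between scales}
A large move along $f(\cdot-q)$ needs large margins at $q-m,q-2m,\dots$. The next lemma almost removes the part of this cost that falls before a chosen time.

\begin{lemma}\label{pulse}
There are $h_i\in\mathcal V$ and $\mu_i>0$, $i\ge0$, such that $h_i(im)=1$, $h_i(k)\to0$ as $k\to-\infty$, $\sum_i\mu_i\le3\mu/(g-1)$, and
\[
|h_i(k)|\le f(k-im)\mathbf 1\{k\ge0\}+\mu_i\qquad\text{for }k<im .
\]
\end{lemma}
\begin{proof}
By Lem.~\ref{zoomlem}, $\phi:=\theta_*/\theta>1$ and $G>g$. Also $(\phi\rho^2)^m=G/g$. The sequence
\[
P(k):=\frac{(\phi\rho)^k}{p-1}\operatorname{Re}\sum_j\omega_j^k
\]
belongs to $\mathcal V$, and $P(0)=1$. For $k\ne0$,
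\[
|P(k)|\le\mu\phi^k\rho^{2k^+}.
\]
This follows from \eqref{gauss} unless $p(p-1)$ divides $k$. In that case it follows from $\rho^k=\rho^{2k^+}\rho^{-|k|}$ and $\rho^{-|k|}\le\mu$.

Define
\[
R(k):=-\sum_{l\ge1,\ k+lm\ne0}G^{-l}P(k+lm).
\]
Using $(k+lm)^+\le k^++lm$, we obtain
\[
|R(k)|\le\mu\phi^k\rho^{2k^+}\sum_{l\ge1}g^{-l}=\frac{\mu\phi^k\rho^{2k^+}}{g-1}.
\]
Hence $R(k)\to0$ as $k\to-\infty$, and
\begin{equation}\label{Rbound}
G^{-i}|R(k)|\le\mu g^{-i}/(g-1)\qquad\text{for }k\le im .
\end{equation}
The sequence
\begin{align*}
h(k)&:=f(k)-\sum_{l\ge1}G^{-l}P(k+lm)\\
&\phantom{:}=f(k)\mathbf 1\{k\ge0\}+R(k)
\end{align*}
is a pointwise limit of elements of $\mathcal V$, so $h\in\mathcal V$. Set
\[
h_i(k):=G^{-i}\big[h(k)-R(im)f(k-im)\big].
\]
Then $h_i(im)=1$, and $h_i(k)\to0$ as $k\to-\infty$. For $k<im$ we have $f(k-im)\le1/g$. So \eqref{Rbound} gives the stated bound with $\mu_i:=\mu g^{-i}(1+1/g)/(g-1)$. Finally, $\sum_i\mu_i=\mu(g+1)/(g-1)^2\le3\mu/(g-1)$ because $g>2$.
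\end{proof}

Call $s>0$ \emph{good} if $\psi(s)\le as$. A plan \emph{settles at} $(s^0,\dots,s^{m-1})$ if $s_q=s^{q\bmod m}$ and $v^q=f(\cdot-q)$ for all $q\ge k_0$, for some $k_0\ge n$. If $s^j$ is good, then for $k\ge k_0$ with $k\equiv j\pmod m$,
\begin{equation}\label{settled}
b_k=s^j-\frac{\psi(s^j)}{G-1}\ge\sigma s^j .
\end{equation}
Put $J:=\sigma/(3\mu)$.

\begin{lemma}\label{jump}
Suppose a feasible plan settles at good values, all at least $s$. Let $s'\in[s,Js)$ be good, and let $0\le j<m$. Then some feasible plan settles at the same values with $s^j$ replaced by $s'$.
\end{lemma}
\begin{proof}
By \eqref{settled}, $b_k\ge\sigma s$ for $k\ge k_0$. Since $\psi(s')\le(g-1)s'$, we have
\[
\psi(s')\sum_i\mu_i\le3\mu s'<\sigma s .
\]
Choose $I$ so large that
\begin{equation}\label{tail}
3\mu s'+\psi(s')\sum_{i\ge I}G^{-i}<\sigma s .
\end{equation}
Take $q_0>k_0$ with $q_0\equiv j\pmod m$. Change the plan only at the periods $q=q_0+im$, $i\ge0$. There set $s_q:=s'$ and
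\[
v^q:=\begin{cases}h_i(\cdot-q_0),&i<I\\ f(\cdot-q),&i\ge I.\end{cases}
\]
The new plan settles as required. We check its reserves $b_k'$ in three cases.

\emph{Case 1: $k\ge q_0$ and $k\equiv j$.} All unchanged responses $v^q$ with $q>k$ vanish at $k$. By Lem.~\ref{pulse},
\[
b_k'\ge s'-\frac{\psi(s')}{G-1}-3\mu s'\ge\sigma s'-3\mu s'>0 .
\]

\emph{Case 2: all other $k\ge k_0$.} Here $k<q_0$ or $k\not\equiv j$. A changed response with $q>k$ thus has modulus at most $\mu_i$ at $k$ if $i<I$, and at most $G^{-i}$ if $i\ge I$. By \eqref{tail}, $b_k'>b_k-\sigma s\ge0$.

\emph{Case 3: $k<k_0$.} The loss $b_k-b_k'$ is at most
\[
\psi(s')\Big[\sum_{i<I}|h_i(k-q_0)|+\sum_{i\ge I}f(k-q_0-im)\Big],
\]
which tends to zero as $q_0\to\infty$. There are finitely many such $k$, so a large $q_0$ makes all these reserves positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Since $N\ge3$, we may assume $J>1$. Call $s$ \emph{attained} if it is good and some feasible plan settles at $(s,\dots,s)$.

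Every sufficiently small $s$ is attained. Indeed, $\psi(s)\le s<as$. The plan with $s_q=s$ and $v^q=f(\cdot-q)$ for all $q\ge n$ has $b_k\ge\sigma s$ for $k\ge n$, and $b_k\ge s_k-s/(G-1)>0$ for $k<n$. On the other hand, Lem.~\ref{planlem} and \eqref{settled} show that attained values are at most $W/(2\sigma)$. Let $S\in(0,\infty)$ be their supremum.

No $s'\in(S,JS)$ is good. Otherwise, choose an attained $s>s'/J$ and apply Lem.~\ref{jump} once for each $j$. This shows that $s'$ is attained, contradicting $s'>S$.

Let $L(z)$ be the total length of those gaps between consecutive thresholds that are shorter than $z$. If $s$ is not good, the open $s$-neighborhood of $T$ has a component longer than $2as$. That component consists of two end pieces of length $s$ and of gaps shorter than $2s$. So $L(2s)>2(a-1)s$. Therefore $L(z)>(a-1)z$ for $2S<z<2JS$.

Each of the $N-2$ gaps contributes exactly one to $\int_0^\infty L(z)z^{-2}dz$. It follows that
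\[
N-2=\int_0^\infty\frac{L(z)}{z^2}\,dz\ge(a-1)\ln J.\qedhere
\]
\end{proof}

\subsection{The logarithmic law}
\begin{theorem}\label{th3}
Let $n\to\infty$, with $\nu_f\le\nu_d$ and with $\beta=n/\nu_d$ bounded above by a constant less than one. The constants $\kappa_d,\kappa_f\ge0$ are arbitrary.

i) Suppose that $H$ is bounded below by a constant greater than $\ln2$, and that $H\le n^{o(1)}$. Then
\[
\big(1-o(1)\big)(\Gamma-2)\le\frac{N^\star(n,1,H)}{\frac12\ln n}\le\big(1+o(1)\big)\Gamma .
\]
In particular, $N^\star(n,1,H)\sim\frac12\Gamma\ln n$ if also $H\to\infty$.

ii) For fixed $n_y$ and fixed $H>n_y\ln2$,
\[
(e^{H/n_y}-2)^{n_y}-o(1)\le\frac{N^\star(n,n_y,H)}{(\frac12\ln n)^{n_y}}\le\Gamma+o(1).
\]
\end{theorem}
\begin{proof}
Both upper bounds follow from Cor.~\ref{cor}.

For the lower bound in i), Bertrand's postulate gives a prime $p$ within a factor two of $n/((1+H)\ln n)$. Thus $p=n^{1-o(1)}$. Let $m$ be the largest odd integer not exceeding $n-2(p-1)$, and put $\Lambda:=e^Hp^{-1/p}$. For large $n$ we have $\Lambda>2$, and the entropy is at most $H$ by \eqref{ent}. Since $1-\beta\le1-m/\nu_d\le1-\beta+2p/n$,
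\[
0\le\ln\frac\Gamma g\le\frac{2pH}{n(1-\beta)^2}+\frac{\ln p}{p(1-\beta)}+\frac{n\ln p}{p(p-1)}=o(1).
\]
Apply Thm.~\ref{th2} with $\sigma:=1/\ln n$. Then $a-1=(1-o(1))(\Gamma-2)$ and $\ln J=(\frac12-o(1))\ln n$.

For ii), take the direct sum of $n_y$ hard plants from i), with orders at least $\lfloor n/n_y\rfloor$ summing to $n$, and each with entropy at most $H/n_y$. It obeys As.~\ref{as1} with $\eta=n$. Fix the initial states of all blocks but the $i$th at zero. By induction on $q$, the symbols of those blocks are causal functions of the data received from block $i$. A stabilizing scheme therefore induces one for block $i$ with $N_i$ levels. By i), $N_i\ge(\frac12-o(1))(e^{H/n_y}-2)\ln n$. Multiply over $i$.
\end{proof}

\begin{remark}
Under the conditions of Thm.~\ref{th3} i), ACKs, predictors, and controller memory together reduce the worst-case number of levels of the deadbeat structure by a fraction of at most $2/\Gamma+o(1)$. For bounded $\Gamma$, the exact constant between $\Gamma-2$ and $\Gamma$ is not determined here.
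\end{remark}

\begin{remark}
The factor $\ln n$ is present even if attacks are excluded. The proof of Thm.~\ref{th2} then applies with $G_*=\Lambda$ and $\theta_*=1$, because Lem.~\ref{zoomlem} ii) reduces to $\theta<1$. The attacks are what raise $e^H$ to $e^{H/(1-\beta)}$.
\end{remark}

\section{Numerical Example}
Consider the batch reactor with the matrices printed in \cite[Sec.~V]{Liu} and $\Delta=0.2$. The eigenvalues of $A$ are approximately $1.9956$, $-1.759$, and $-5.95\pm1.57\mathrm i$. Those of $F$ have moduli $1.4905$, $0.703$, and $0.304$.

Take $r=0.71$. Then $U_0$ is one-dimensional and visible from the first output, so only that output is sent, and $\Gamma_1\approx2.099$. For $N_1=2$ and $N_1=4$, the quantity $r\coth(N_1\gamma_1)$ is about $0.914$ and $0.733$, respectively. Condition \eqref{cond} therefore holds with one bit per period if $1/\nu_d\le0.18$, and with two bits if $1/\nu_d\le0.43$, at any attack frequency.

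With the gain chosen in \cite{Liu}, the ACK-free condition there requires at least eight levels on each of two outputs, that is, six bits. The duration bound reported there for the two-channel scheme tends to at most $0.2707$ as the numbers of levels grow.

For a high-order case, let $n=1000$, $H=\ln4$, and $\nu_d=2000$. Then $\Gamma=16$, and the proof of Cor.~\ref{cor} gives $\ell e^\zeta\Gamma\approx94.6$. Hence $96$ levels suffice for every single-output plant of this order and entropy that obeys As.~\ref{as1}.

\section{Conclusions}
This paper bounded the worst-case number of levels of zooming schemes whose scale is driven by the attack pattern. For single-output plants with fixed $H>\ln2$, a DoS fraction $\beta/n$ with $\beta<1$, and $\nu_f\le\nu_d$, that number grows like $\ln n$, with a coefficient between $(\Gamma-2)/2$ and $\Gamma/2$. The ACK-free deadbeat structure reaches the upper value once its gain and thresholds are chosen together. The exact coefficient for bounded $\Gamma$, the range $H\le\ln2$, and joint quantization of several outputs remain open.

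\end{document}
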